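\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\plog}{\log^{O(1)}m}

\begin{document}

\title{\bf Faster Deterministic Maximum Priority Matchings\\ in Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the vertices of a graph are divided into priority classes, a {\sl maximum priority
matching} covers as many vertices as possible from the first class, then from the second,
and so on. Turner showed how to find one in $O(kmn^{1/2})$ time in a bipartite graph with
$n$ vertices, $m$ edges and $k$ classes. We give a deterministic algorithm for bipartite
graphs that takes $m\cdot2^{O(\sqrt{\log n})}$ time for every $k$. The best previous
deterministic bound known to us is $m\cdot\exp(O(\log^{5/6}n\,\log\log n))$.
With randomization the problem can be solved in near-linear expected time,
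and we do not match that bound.
\end{abstract}

\newpage

An instance of the maximum priority matching problem~\cite{turner-a} is an undirected graph,
which we take to have no isolated vertices, with a {\sl priority} $p(v)\in\{1,\ldots,n\}$ for
each vertex. We seek a matching that covers as many vertices of priority~1 as possible,
subject to that as many of priority~2, and so on. Turner solved the problem in $O(mn)$
time~\cite{turner-a}, and in $O(kmn^{1/2})$ time for bipartite graphs with $k$ distinct
priorities~\cite{turner-b}. Both algorithms are deterministic.

The problem is a form of vertex-weighted matching, for which Spencer and Mayr~\cite{sm84}
gave an $O(mn^{1/2}\log n)$ algorithm. In bipartite graphs it also reduces to minimum cost
flow, which Chen et al.~\cite{chen22} solved in $m^{1+o(1)}$ time. Their algorithm was made
deterministic in~\cite{brand23}, and the deterministic bound was lowered to
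$m\cdot\exp(O(\log^{5/6}m\,\log\log m))$ in~\cite{brand24}. Recently Wice~\cite{wice26}
obtained $m\plog$ expected time with a randomized algorithm. This paper improves the
deterministic bound.

\begin{theorem}\label{t1}
A maximum priority matching of a bipartite graph, with any number of priority classes, can be
found deterministically in $m\cdot2^{O(\sqrt{\log n})}$ time.
\end{theorem}

The vertex sets that can be covered by a matching form a matroid~\cite{ef65}. Give $v$ the
weight $n+1-p(v)$, and give each edge the sum of the weights of its ends. By the greedy
property of matroids, a matching of maximum weight covers as many vertices of priority at most
$i$ as possible, for every $i$. So Theorem~\ref{t1} is a case of the following.

\begin{theorem}\label{t2}
Given a bipartite graph with positive integer edge weights $c_e$ and vertex capacities $C_v$,
all at most $n^{O(1)}$, a deterministic algorithm finds integers $x_e\ge0$ that maximize
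$\sum_ec_ex_e$ subject to $\sum_{e\ni v}x_e\le C_v$, in $m\cdot2^{O(\sqrt{\log n})}$ time on a
RAM with $O(\log n)$-bit words.
\end{theorem}

The algorithm follows the central path of a logarithmic barrier~\cite{renegar88}. Each of its
steps is computed by a recursive call in which most constraints are {\sl hidden}. The hidden
constraints are watched through a small auxiliary graph, and are revealed only when that graph
is stretched near them. We show that the total size of the calls falls geometrically with their
depth. The factor lost in building the auxiliary graph is therefore paid a constant number of
times, instead of once per level.

Several ingredients come from earlier work. Recursion on a reduced graph is the method of
Spielman and Teng~\cite{st04}, and the scarcity of rapid changes along the central path is
exploited in robust interior point methods such as~\cite{dong22}. We interpolate by a Lipschitz
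partition of unity, as in~\cite{ln05}, built from sparse covers~\cite{ap90}.
Sherman~\cite{sherman17} used related operators to route flow. Our rule for lengthening heavily
used arcs is modelled on width reduction~\cite{ckmst11} and adaptive step
sizes~\cite{duchi11}.

From now on $m$ is the number of edges plus vertices, and is assumed to be large. Put
\[
Y=2^{\lceil\log m\rceil^2},\qquad Z=2^{\lceil\log m\rceil^4},\qquad L=\lceil\log m\rceil^6 .
\]
We first construct the auxiliary graph. Its edges are thinned by the following lemma, whose
proof adapts the contraction scheme that Liu, Sachdeva and Yu~\cite{lsy19} use to find short
cycles.

\begin{lemma}\label{thin}
There is a $Q=2^{O(\sqrt{\log m})}$ with the following property. Given a multigraph with $\nu$
vertices and $M\le m^3$ edges, and an integer $D\ge Q$, we can in $O(QM)$ time select at most
$D\nu+QM/D$ edges and join the ends of every edge by a walk of at most $Q$ selected edges,
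using no selected edge more than $QD$ times.
\end{lemma}

\begin{proof}
Let $q=2^{\lceil8\sqrt{\log m}\,\rceil}$ and $Q=q^4$. We use a recursive procedure. At depth $i$
it receives a multigraph of maximum degree $D$ with at most $\nu_i=\nu_0/q^i$ vertices, where
$\nu_0\le m^3$. It finds walks for all but $d_i\nu_i$ edges, where $d_i=D/(20^i\sqrt q)$.
The depth is at most $\frac38\sqrt{\log m}$, so $d_i\ge6D/q$.

Loops get trivial walks. From each class of at least $D/q^2$ parallel edges we select one, which
serves as the walk for all. Then, while more than $d_i\nu_i$ edges lack walks, we apply the
following step to the graph of those edges.
\begin{quote}
Ignore the vertices that the walks already visit $Dq^2$ times or more. While some vertex that is
not yet a center has $q$ distinct neighbors that are not yet leaves, make it the center of a star
with those leaves, and select the star's edges. Contract the leaves of each star to one vertex.
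Greedily divide the edges that join two leaves into $5q$ graphs of maximum degree $D$, and
recurse on the largest. Lift its walks by inserting at most two star edges at each visit to a
contracted vertex.
\end{quote}
Lifting at most triples the number of vertices on a walk, so no walk has more than $q$. Hence at
most $\nu_i/q$ vertices are ignored, and they touch at most $\nu_iD/q$ edges. There are at most
$\nu_i/q$ stars, and their centers touch at most $\nu_iD/q$ edges. Every other vertex has fewer
than $q$ neighbors that are not leaves, which accounts for at most $\nu_iD/q$ more edges. So at
least $d_i\nu_i/2$ edges join two leaves. The contracted degrees are at most $qD$, so the greedy
division succeeds. The recursive call gets at least $2d_{i+1}\nu_{i+1}$ edges and finds walks for
at least half of them.

The calls at depth $i$ therefore receive at most $2^iM$ edges in all. A step selects at most
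$2q^2/D$ edges, and spends $O(q^2)$ time, per edge that it passes down. Altogether we select at
most $q^3M/D$ edges in $O(q^3M)$ time. A vertex lies in at most two stars of a step, so the
greatest number of visits to a vertex at depth $i$ is at most $Dq^2$ plus twice the number for
depth $i+1$. It is thus at most $Dq^3$.

For an arbitrary multigraph with $M>D\nu$, split the vertices into at most $\nu_0=3M/D$ vertices
of degree at most $D$ and run the procedure. At most $M/2$ edges are left. Repeat until at most
$D\nu$ are left, and select those.
\end{proof}

A {\sl network} is a multigraph with oriented edges of positive lengths $\ell_e$. For a function
$u$ on its vertices, the {\sl stretch} of $e=(v,v')$ is $z_e(u)=(u_{v'}-u_v)/\ell_e$. The next
lemma expresses the stretches in a network through those in a smaller one.

\begin{lemma}\label{round}
There is a $Q_1=Q\plog$ such that the following holds for every power of four $h$ with
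$Q_1^6\le h\le m$. Let $A$ be a network with $M\le m^2$ edges and lengths in $[Z^{-2},Z^2]$.
In $Mh^{O(1)}$ time we can choose a set of {\sl terminals}, form a network $A^+$ by adding $O(M)$
edges called {\sl links} to $A$, and build a network $A'$ with at most $Q_1M/\sqrt h$ edges whose
vertices are terminals or new copies of vertices of $A$, with these properties.
\begin{itemize}
\item[(a)] Each non-terminal has a link to a {\sl parent}, and following parents leads to a
terminal within $Q_1$ steps.
\item[(b)] Each edge $e$ of $A^+$ has a linear form $\bar z_e$ in the stretches of $A'$, with at
most $Q_1$ terms and absolute coefficients summing to at most $Q_1$. Define the {\sl defect} of a
non-terminal $v$ with link $e$ to be $\omega_v=z_e-\bar z_e$. Then every edge $e$ of $A^+$
satisfies an identity
\begin{equation}\label{ident}
z_e=\bar z_e+\textstyle\sum_v\alpha_{ev}\,\omega_v
\end{equation}
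with at most $Q_1$ defects and $|\alpha_{ev}|\le h^2$. Each edge of $A'$ occurs in $h^{O(1)}$
forms, and each defect in $h^{O(1)}$ identities.
\item[(c)] If every copy takes the value of its original, the stretches of $A^+$ and $A'$ are
obtained from those of $A$ by a matrix with absolute row and column sums at most $Q_1$.
\end{itemize}
The new lengths lie between the least length of $A$ and $m^{O(1)}$ times the greatest.
\end{lemma}

\begin{proof}
We start with the links. Root the trees of a minimum spanning forest. Working up from the leaves,
put a vertex in a set $S_0$ if it is a root, or if the part of its subtree not yet cut off by
$S_0$ has total degree more than $h$ in $A$. Deleting $S_0$ breaks the forest into {\sl pieces}
of total degree at most $h$. Now scan the forest edges by increasing length, merging classes as
in Kruskal's algorithm. Initially $S_0$ is one class, and each other vertex is the leader of its
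own class. Suppose an edge of length $\ell$ joins two classes. If neither contains $S_0$, the
leader of the smaller takes the other leader as its parent. Otherwise the leader of the class
without $S_0$ takes as its parent the first vertex of $S_0$ on a path of scanned edges to $S_0$.
The new link has length $h^2\ell$.

Chains of parents have length $O(\log h)$, which gives (a). The new link spans at most $h$ edges
of length at most $\ell$ that touch its piece, and a piece has at most $h$ links, which gives (c)
for $A^+$. The ends of an edge $e$ of $A$ are in one class once the forest edges no longer than
$e$ have been scanned. So their chains of parents meet, or both reach $S_0$, using only links of
length at most $h^2\ell_e$.

Next we choose the terminals, working in $A^+$. Split each vertex of degree more than $h$ into as
few vertices of degree at most $h$ as possible, all standing for the same value of $u$. These
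vertices and those of $S_0$ are terminals. From every other vertex $v$, run Dijkstra's algorithm
until it reaches a terminal or has settled $h^2$ vertices, and let $N_v$ be the set of
non-terminals settled. Add as terminals a greedy hitting set for the sets $N_v$ of size $h^2$,
and all vertices that lie in more than $h^3$ of the sets $N_v$. Finally, add all ancestors of
terminals. Apart from one for each component of $A$, there are $(M/h)\plog$ terminals. Let $r(v)$
be the distance from $v$ to the terminals, and fix a forest of shortest paths to them. The open
ball of radius $r(v)$ around $v$ lies in $N_v$. So it has at most $h^2$ vertices, and no vertex
is in more than $h^3$ such balls.

For each power of two $a$ we cover the vertices with $3a\le r(v)<6a$ by families of disjoint
{\sl clusters}. Put $a'=a/(8\log m)$. When a family is begun, those of these vertices not yet
served are active. Pick an active center, and measure distances from it in the graph minus the
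earlier clusters of the family. Find the least multiple $\varrho\ge0$ of $2a'$ such that the ball
of radius $\varrho+2a'$ has at most twice as many active vertices as the ball of radius
$\varrho$. The ball of radius $\varrho+a'\le a$ becomes a cluster. The active vertices within
distance $\varrho$ are served, and all those within $\varrho+2a'$ cease to be active. Repeat
until none is active. An active vertex is always farther than $a'$ from the earlier clusters of
the family, so the whole $a'$-ball of a served vertex lies in its cluster. A family serves at
least half of the remaining vertices, so $O(\log m)$ families suffice. Each search stays in a
ball of at most $h^2$ vertices.

For a cluster $C$ of scale $a$, let
\[
\psi_C(v)=\max\bigl\{0,\ \min\{\mathrm{dist}(v,\overline C),\ r(v)-2a,\ 8a-r(v)\}\bigr\}.
\]
These functions are 1-Lipschitz. At a non-terminal $v$, only $O(\log m)$ of them are nonzero, and
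their sum is $\Omega(r(v)/\log m)$. Assign each cluster to the terminal that its center reaches
in the shortest path forest. Let $P_v$ be the distribution on terminals obtained by normalizing
the weights $\psi_C(v)$, or the point mass at $v$ if $v$ is a terminal. For $e=(v,v')$ let
$\ell_e^*$ be $\ell_e+\max\{r(v),r(v')\}$ rounded up to a power of two. Then
\begin{equation}\label{lip}
\|P_v-P_{v'}\|_1\le(\ell_e/\ell_e^*)\plog .
\end{equation}
This is trivial if an end of $e$ is a terminal, since then $\ell_e^*\le4\ell_e$.

Each terminal $s$ in the support of $P_v$ is joined to $v$ by a walk of length at most $4r(v)$,
which runs inside a cluster to its center and then along the forest. An edge lies on such walks
for only $\plog$ terminals. A center assigned to $s$ has a neighbor of $s$ in its ball, so there
are at most $h^4$ such centers, and $s$ is in $O(h^6)$ supports.

We can now build $A'$. For each $e=(v,v')$, fix $s_0$ in the support of $P_v$, and form a
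{\sl pair} $\{s_0,s\}$ of class $\ell_e^*$ for every other $s$ in the supports of $P_v$ and
$P_{v'}$. The {\sl port} of the pair at either terminal is an end of $e$ whose support contains
that terminal. Components with one terminal have no pairs, so Lemma~\ref{thin}, applied to each
class with $D=\sqrt h$, selects $(QM/\sqrt h)\plog$ pairs in all. For each terminal $s$ and class
$\ell^*$, take a shortest path tree from $s$ in the union of the walks to the ports of its
selected pairs. It has radius at most $4\ell^*$. Make a copy of the port for each of these pairs,
arrange the copies in a balanced binary search tree according to a depth-first order of the
shortest path tree, and join its root to $s$. Also join the two copies that belong to each
selected pair. These edges, with length $\ell^*$, form $A'$.

Each edge of $A'$ corresponds to a walk of length at most $8\ell^*$ in $A^+$. A subtree is an
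interval in depth-first order, so each edge of a shortest path tree is on $O(\log m)$ of that
tree's walks. This proves (c).

Let $(Pu)_v$ be the mean of $u$ under $P_v$. For a pair $\{s_0,s\}$, the difference $u_s-u_{s_0}$
is a sum along $O(Q\log m)$ edges of $A'$. By (\ref{lip}), $z_e(Pu)$ is therefore a form
$\bar z_e$ as in (b). An edge of $A'$ serves $h^{O(1)}$ selected pairs, each used at most
$Q\sqrt h$ times. The function $u-Pu$ vanishes at terminals, and its stretch on the link of a
non-terminal $v$ is $\omega_v$. Summing along the chains of parents from the two ends of $e$
gives (\ref{ident}). The defect $\omega_v$ is needed only for its own link and for the edges of
$A$ that touch its piece.
\end{proof}

Given a network $A_0$, apply the lemma $I$ times, with $A_{i+1}=A_i'$. We call the union of
$A_0^+,\ldots,A_{I-1}^+,A_I$ the {\sl skeleton}, and $A_I$ its {\sl core}. The edges not in $A_0$
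are {\sl springs}. The {\sl guards} of an edge are the springs that occur on the right side of
its identity (\ref{ident}), including those in its defects.

Initially the core is {\sl revealed}, the other edges are {\sl hidden}, and the non-terminals of
all rounds are {\sl tied}. Three operations change this. {\sl Revealing} an edge releases its
tied ends. {\sl Releasing} a tied vertex $v$ reveals the springs that occur in $\omega_v$.
{\sl Marking} a spring reveals the edges that it guards. A function $u$ can be specified freely
by its values at untied vertices and its defects at tied ones, since we can solve for later rounds
first, and for parents before children.

\begin{lemma}\label{skel}
There are choices of $I$, $h$ and $K=Q^{O(1)}$ for which the skeleton of a network with $M$ edges
is built in $O(KM)$ time and has these properties.
\begin{itemize}
\item[(a)] The core has at most $M/K^{230}$ edges.
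\item[(b)] One operation, with all its consequences, reveals at most $K/2$ edges.
\item[(c)] The matrix giving the defects in terms of the stretches of springs has absolute row and
column sums at most $K$. So does the matrix giving the stretches of springs in terms of those of
$A_0$, when copies take the values of their originals.
\item[(d)] Let $u$ vary over time, starting from zero. If tied vertices have
$|\omega_v|\le\epsilon$, and the stretch of every revealed unmarked spring stays within $\epsilon$
of its value when revealed, then hidden edges have $|z_e|\le K\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h$ be the least power of four that is at least $Q_1^{3I}$. A release affects at most $Q_1$
vertices of its own round and reveals at most $Q_1+1$ springs for each, whose other ends belong to
later rounds. So it reveals $O(h)$ edges in all. A spring guards $h^{O(1)}$ edges. The matrices in
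(c) have sums $h^{O(1)}$, by parts (b) and (c) of Lemma~\ref{round}.

For (d), the guards of a hidden edge are unmarked. Each defect in its identity was at most
$\epsilon$ while tied, and has changed by at most $(Q_1+1)\epsilon$ since. So if $X_i$ is the
greatest stretch of a hidden edge of round $i$, then $X_I=0$ and
\[
X_i\le Q_1(X_{i+1}+\epsilon)+Q_1h^2(Q_1+2)\epsilon .
\]
Since $Q_1^{3I}\le h$, the time bound and (b)--(d) hold with $K=h^c$, for an integer $c$ that does
not depend on $I$. Each round shrinks the network by a factor of at least $h^{1/3}$, so $I=690c$
gives (a).
\end{proof}

We now describe the recursive algorithm. Its parameters are
\[
\vartheta=K^{-3},\qquad \Lambda=K^{70},\qquad N=K^{71},\qquad T=K^{130}.
\]
Note that $K\ge L^2$, and that $K$ exceeds every constant hidden in the $O$-notation below.

The algorithm maintains a {\sl potential} $y_v$ at each vertex of a directed graph. An arc
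$t=(v,v')$ has a positive {\sl slack} $s_t$, equal to a constant plus $y_{v'}-y_v$. We write
$\partial_t$ for the vector with $\partial_t\cdot u=u_{v'}-u_v$. The original arcs have
{\sl weight} $w_t=1$, and those created for a call at level $j$ have weight $\Lambda^{-j}$.
Let $\phi(\rho)=\rho-1-\ln\rho$.

A call starts at potentials $y^0$, with a positive {\sl reference flow} $f_t^0$ on every arc and
a set of {\sl visible} arcs, which may grow. Its input is a vector $b$, given as a combination of
the $\partial_t$ of the visible arcs. When $t$ becomes visible, the call records its slack
$\sigma_t$ and the product $\mu_t=f_t^0\sigma_t$, and gives it a {\sl flow} $x_t=f_t^0$. With sums
taken over the visible arcs, define
\begin{align*}
\Phi&=\textstyle\sum_t\mu_t\,\phi(s_t/\sigma_t), &
\Gamma&=b\cdot(y-y^0)-\Phi,\\
\Psi&=\textstyle\sum_t\mu_t\,\phi(x_ts_t/\mu_t), &
R&=b-\textstyle\sum_t(f_t^0-x_t)\,\partial_t .
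\end{align*}
We call $\Gamma$ the {\sl gain}, $\Psi$ the {\sl gap} and $R$ the {\sl residual}. The purpose of
the call is to make the residual vanish while keeping the gap small. It does so by increasing
\[
\Xi=\Gamma/N-(1-1/N)\Psi ,
\]
which starts at zero. Put $f_t=\mu_t/s_t$. The gradient of $\Xi$ with respect to $y$ is
\[
g=R/N+\textstyle\sum_t(f_t-x_t)\,\partial_t ,
\]
and a displacement $u$ that takes the slacks from $s$ to $s^+$ increases $\Xi$ by exactly
\begin{equation}\label{move}
g\cdot u-\textstyle\sum_t\mu_t\,\phi(s_t^+/s_t).
\end{equation}
Making an arc visible changes neither $\Xi$ nor $g$.

For a call at level $j$, write $w=\Lambda^{-j}$ and $w'=w/\Lambda$. Each visible arc also has a
{\sl wear} $\eta_t$, initially $w'$. A call with no visible arcs returns at once. Any other call
repeats the following step $NTL$ times.

\begin{enumerate}
\item Let $d_t=|1-f_t/x_t|$ and $\lambda_t=\sqrt{\eta_t/w_t}$. Call a visible arc {\sl usable} if
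$d_t\le T/K^{54}$. Build the skeleton of the usable arcs, with lengths
$\ell_t=K^{18}(d_t+\lambda_t)s_t/T$. Release the ends of the unusable arcs.

\item Use (\ref{ident}) to write $g$ as $w'\sum_v\gamma_v\omega_v$ plus a combination of
stretches of the core and vectors $\partial_t$ of unusable arcs. Displace the potentials by the
function that is zero at the untied vertices of the skeleton and has defect
$\vartheta\,\mathrm{sign}(\gamma_v)$ at the tied ones. Then release every tied $v$ with
$|\gamma_v|>K^{-12}$.

\item For each spring $e=(v,v')$, create a {\sl midpoint} $o$ and arcs $(v,o)$ and $(v',o)$, each
with slack $\ell_e$ and reference flow $w'/\ell_e$. Make a call at level $j+1$ with input
\[
b'=g-w'\textstyle\sum_{v\ \mathrm{tied}}\gamma_v\omega_v .
\]
The reference flow of a currently visible arc is $f_t$, and the remaining arcs keep theirs.
Initially the subcall sees the unusable arcs and the arcs of the revealed springs.

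\item Let $x'$ be the flow returned, taken to be the reference flow on arcs that the subcall never
saw. With each midpoint $o$ taking the value of its end $v'$, write
\begin{equation}\label{beta}
\sum_{\text{new arcs }t}(w'/\ell_t-x_t')\,\partial_t\;+\;(g-b')\;=\;w'\sum_{\text{springs }e}\beta_ez_e ,
\end{equation}
where $\ell_t$ is the length of the spring containing $t$, and the defects in $g-b'$ are expanded
by their definitions. Give copies the values of their originals, and use Lemma~\ref{skel}(c) to
rewrite the right side as $-\sum_ta_t\partial_t$, where $a_t=0$ unless $t$ is usable. Discard the
skeleton and the new arcs. Put
\[
\hat x_t=x_t+a_t/(T-1),\qquad \xi_t=|a_t|\,\ell_t/K^{18}.
\]
Replace $x_t$ by $(1-1/T)\hat x_t+x_t'/T$, and add $\xi_t$ to $\eta_t$.

\item Replace $y$ by $y-(y-y^0)/Y$. Then mark every unmarked spring, of any level, that has a
visible arc whose slack has changed by a factor of more than $\exp(3(j+1)\vartheta)$, up or down,
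since the spring was revealed.
\end{enumerate}

The skeleton built in item~1 belongs to the subcall, and it constrains every motion until the
subcall returns. Displacements are measured from the start of the subcall. Each tied vertex moves
so that its defect stays zero, and the midpoint of a hidden spring $(v,v')$ moves with $v'$. When
an edge is revealed, its arc or two arcs become visible in the subcall. Whenever an arc becomes
visible in a call, it also becomes visible in every deeper call in progress, and its ends are
released in their skeletons.

We store current potentials only for vertices that are not tied. When a vertex is released, we
compute from $\omega_v=0$ its current potential and its potentials at the starts of the calls in
progress. Every other vertex in that equation is untied or is released with it. The vertices still
tied are evaluated when the subcall returns. So, apart from the steps of its subcall, a step takes
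$K^{O(1)}$ time for each arc that is visible in the call or the subcall.

In the next three lemmas we assume that the following has held so far.
\begin{quote}
$(*)$ The level is at most $\log m$, fewer than $m^2$ operations have been performed, all slacks
and lengths lie in $[1/Z,Z]$, and $\Gamma\le m^2$ whenever item~5 is performed.
\end{quote}
We also assume that a call at level~0 sees all arcs, has $\mu_t=1$, and has input coefficients at
most $Z^2$. Both assumptions will be verified afterwards.

\begin{lemma}\label{flow}
Flows stay positive, $|\beta_e|\le3$, $\xi_t\le w'$, and
\begin{equation}\label{load}
\Bigl|\frac{\hat x_t}{x_t}-1\Bigr|\le\frac{2\xi_t}{x_ts_t(d_t+\lambda_t)}
\le\frac{2\xi_t}{\mu_t\min\{\lambda_t,1\}} .
\end{equation}
Between steps, $R$ is within $Z^{-9}$ of $\theta b$ in the 1-norm, for some $\theta\in[0,1]$.
When a call finishes, $\|R\|_1\le Z^{-9}$.
\end{lemma}

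\begin{lemma}\label{hidden}
From the start of a step until it is revealed, a usable arc has its slack changed by at most
$\ell_t\le\vartheta s_t/2$. Hidden springs have $|z_e|\le1/K$, and $w_t/2\le\mu_t\le2w_t$ for
visible arcs. A spring marked in item~5 has an arc with $|\ln(s_t/\sigma_t)|\ge\vartheta$ in the
call that marks it. Marking a spring of weight $w^*$ makes at most $Kw^*/w$ arcs visible in a call
at level $j$.
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{flow} and \ref{hidden}]
We use induction on time. The vector $b'$ vanishes at midpoints, and the final residual $R'$ of
the subcall is tiny. So the two positive flows at a midpoint sum to $(2+o(1))w'/\ell_e$. The
defects in $g-b'$ add at most $K^{-11}$ to $|\beta_e|$. Hence $|\beta_e|\le3$,
$|a_t|\ell_t\le3Kw'$ and $\xi_t\le w'$. The first inequality of (\ref{load}) follows from the
definition of $\ell_t$. The second holds because, with $\rho=x_ts_t/\mu_t$, we have
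$\rho(d_t+\lambda_t)=|\rho-1|+\rho\lambda_t\ge\min\{\lambda_t,1\}$. The bound is
$O(\sqrt{w'/w_t})$, so $\hat x_t>0$.

Subtracting the definition of $R'$ from $g$ and using (\ref{beta}) gives
\[
g=\textstyle\sum_t(f_t-x_t'-a_t)\,\partial_t+R'',
\]
where $R''$ is $R'$ with the entries of midpoints and copies moved to the vertices whose values
they take. So a step replaces $R$ by $(1-1/NT)R+R''/T$. The coefficients of the input grow by a
factor $Z^{O(1)}$ per level, so $\|b\|_1\le Z^{O(\log m)}$. The final residual is at most
$e^{-L}\|b\|_1+N\max\|R'\|_1$. Over at most $\log m$ levels, this gives the claims about $R$.

Since $\xi_t\le w'$, we have $\lambda_t^2\le(NTL+1)/\Lambda$, and so $\ell_t\le2K^{-36}s_t$ for
usable arcs. By Lemma~\ref{skel}(d), item~2 changes every stretch by at most $K\vartheta$. It does
not change the unusable arcs.

For an arc of a revealed unmarked spring, call the absolute logarithm of the factor tested in
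item~5 its {\sl drift}. If the arc is visible at the start of a step at level $j$, its drift is at
most $3(j+1)\vartheta$. While it is hidden in the subcall, its drift grows by at most $\vartheta$.
The motion in item~5 changes it by $O(1/Y)$. So drifts are always $O(\vartheta\log m)$, and
Lemma~\ref{skel}(d) bounds the stretch of every hidden edge by $O(K\vartheta\log m)\le1/K$. For
any one motion, we apply this argument first to the deepest skeleton and then to the others in
turn. Each call changes the product of reference flow and slack by a factor $1\pm1/K$ at most,
which bounds $\mu_t$.

An arc has drift at most $(3j+1)\vartheta$ when it becomes visible at level $j$, which gives the
claim about marked springs. A mark on a spring of level $i$ makes at most $K$ arcs visible at
level $i$. This number grows by a factor of at most $2K+1\le\Lambda$ at each deeper level.
\end{proof}

To verify $(*)$ we will need bounds on unfinished calls. We {\sl cut} the execution, at a moment
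when the deepest call is about to begin a step, to perform item~5 or to return, by having that
call return at once. Each of the other calls in progress then performs item~4 with $a=0$ and
returns. The next lemma applies to finished calls and to calls ended in this way. For a call at
level $j$ that starts with $n_0$ visible arcs, define its {\sl work} to be
\[
W=\Gamma+wn_0/K^{17},
\]
where $\Gamma$ is its final gain.

\begin{lemma}\label{main}
When a call returns,
\begin{itemize}
\item[(a)] $0\le\Psi\le W/K$;
\item[(b)] $\sum_tw_t\min\{\ln^2(s_t/\sigma_t),1\}\le KW$;
\item[(c)] the springs marked during the call and its subcalls have total weight at most $K^7W$;
\item[(d)] its subcalls have total work $O(W/N)$, and their final numbers of visible arcs sum to
$O(K^{15}W/w)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction from the deepest level. Only (a)--(c) are assumed for subcalls, so the hidden
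constants do not depend on the level.

Consider one step, which starts with $n$ visible arcs. Primes refer to its subcall, which ends
with $n'$ visible arcs. Let $u$ be the displacement in items 2 and~3, taking the slacks from $s$
to $s^+$. For an arc that becomes visible to the caller during the step, $s_t$ means $\sigma_t$.
Put
\[
\rho_t=x_ts_t/\mu_t,\qquad\hat\rho_t=\hat x_ts_t^+/\mu_t,\qquad\rho_t'=x_t's_t^+/\mu_t ,
\]
and let $\chi(\rho)=\min\{d^2,d,T\}/T$, where $d=|1-1/\rho|$. Let $B=w'\sum|\gamma_v|$, summed over
the vertices tied at the start of item~2. Let $S$ be the part of the final $\Phi'$ that comes from
the new arcs. Define
\begin{align*}
J&=\textstyle\sum w_t\chi(\rho_t), &
\hat J&=\textstyle\sum w_t\chi(\hat\rho_t), &
D&=\textstyle\sum w_t\min\{\ln^2(s_t^+/s_t),1\},\\
H&=\textstyle\sum\xi_t, &
E&=\textstyle\sum_{\mathrm{usable}}w_t(\ell_t/s_t)^2, &
F&=(K^{18}/T)^2\textstyle\sum\eta_t ,
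\end{align*}
and
\[
V=W'+S+\vartheta B+\hat J+w'n/K^{230}.
\]

We first bound the other quantities in terms of $V$ and $F$. We have
\begin{align*}
E&\le2J/K^{18}+2F, & w'n_0'&=O(w'n/K^{230}+K^{13}B+J),\\
D&=O(KW'+E), & w'(n'-n_0')&\le K^8W',\\
J&=O(\hat J+D+H), & H&=O(w'n'+KB)/K^{17}.
\end{align*}
The bound on $E$ follows from the definitions. The bound on $n_0'$ counts the core, the at most
$K^{12}B/w'$ releases of item~2, and the at most $K^{54}J/w$ unusable arcs. The second line follows
from Lemma~\ref{hidden} and parts (b) and (c) for the subcall. The bound on $H$ follows from
Lemma~\ref{skel}(c), since $w'\sum|\beta_e|=O(w'n'+KB)$. The bound on $J$ uses
$\chi(\rho)=O(\chi(\hat\rho)+\min\{\ln^2(\hat\rho/\rho),1\})$, together with
$w_t(\hat x_t/x_t-1)^2=O(\xi_t)$, which follows from (\ref{load}). Combining these bounds gives
\begin{equation}\label{small}
\begin{aligned}
J,\,D&=O(KV+F), &\qquad E&=O(V/K^{17}+F),\\
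H&=O(V/K+F), & w'n'&=O(K^{16}V+F).
\end{aligned}
\end{equation}

Next we evaluate (\ref{move}). Item~2 contributes $\vartheta B$ to $g\cdot u$. For the
displacement $u'$ made by the subcall, the difference $(g-b')\cdot u'$ involves only vertices
released during the subcall. There are at most $n'-n_0'$ of them, each with
$|\gamma_v|\le K^{-12}$. The stretch of a revealed spring is at most a constant times one plus the
values of $\phi$ on its two arcs. So
\[
|(g-b')\cdot u'|=O(K^{-11})\bigl(w'(n'-n_0')+S\bigr)=O(V/K).
\]
A usable arc that stays hidden contributes $O(w_t\delta_t^2)$ to the sum in (\ref{move}), where
$\delta_t=\ell_t/s_t$. For one revealed at slack $\sigma'$, we use the identity
\[
s\,\phi(s^+/s)=\sigma'\phi(s^+/\sigma')+s\,\phi(\sigma'/s)+(\sigma'-s)\ln(s^+/\sigma').
\]
It shows that the arc's term exceeds its term in $\Phi'$ by at most
$O(w_t)(K^3\delta_t^2+K^{-3}\ln^2(s^+/\sigma'))$. By $(*)$ the squared logarithm is at most $K$,
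so by (b) these excesses total $O(K^3E+W'/K)$. Every other visible arc has the same term in
(\ref{move}) as in $\Phi'$. Since $\Gamma'=W'-w'n_0'/K^{17}$, the displacement increases $\Xi$ by
at least
\begin{equation}\label{primal}
\vartheta B+W'+S-O(V/K+K^3F).
\end{equation}

Now consider the change of flows. At the slacks $s$, replacing $x_t$ by $\hat x_t$ increases
$\Psi$ by at most
\[
|\hat x_t-x_t|\,s_td_t+\mu_t(\hat x_t/x_t-1)^2=O(\xi_t),
\]
by (\ref{load}). At the slacks $s^+$ we must add $\sum_ta_t\,\partial_t\cdot u/(T-1)$. Up to the
tiny residual $R'$, the left side of (\ref{beta}) vanishes at copies and midpoints. So we may
evaluate it with the actual displacements of the copies, and the added term is at most
\[
O(w'/T)\textstyle\sum_e|\beta_ez_e(u)|+Z^{-1}=O(w'n'+KB+S)/T+Z^{-1}.
\]
For the final averaging we use the fact that, for an absolute constant $c>0$,
\[
\phi\bigl(\hat\rho+(\rho'-\hat\rho)/T\bigr)\le\phi(\hat\rho)-c\,\chi(\hat\rho)+O(\phi(\rho')).
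\]
If $\hat\rho$ is at least a small constant $c_0$, this follows from convexity, because
$\chi(\hat\rho)=O(\phi(\hat\rho)/T)$. If $\rho'<1/2$, it follows from convexity and $\chi\le1$.
Otherwise the change in $\phi$ is at most $\rho'/T-\ln(1+1/(4T\hat\rho))$, and
$\rho'\le2\phi(\rho')+2$, which suffices when $c_0$ is small. Also, by Lemma~\ref{hidden},
\[
\textstyle\sum_tw_t\phi(\rho_t')=O(\Psi'+E)=O(V/K+F).
\]
So item~4 increases $\Xi$ by at least $\Omega(\hat J)-O(V/K+F)$.

For item~5, Lemma~\ref{flow} shows that, as a function of $y$, $\Xi$ equals
$\theta'b\cdot(y-y^0)-\Phi$ up to a constant and a tiny error, for some $\theta'\in[0,1]$.
By $(*)$, its value at $y$ exceeds its value at $y^0$ by $O(m^2)$. By concavity, item~5 loses
$O(m^2/Y)$, which is less than $w'/K^{230}$. Together with (\ref{primal}), this shows that the
step increases $\Xi$ by at least
\[
\Omega(V+F)-O(K^3F+w'n/K^{230}).
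\]

Let $U$ be the sum of $V+F$ over all steps, and let $n_1$ be the final number of visible arcs.
The total wear is $w'n_1+O(U)$, and $NTL\cdot K^{39}/T^2\le K^{-19}$. Since $w'=Kw/N$, we obtain
\begin{equation}\label{sum}
\Gamma/N-(1-1/N)\Psi\ \ge\ \Omega(U)-O(K^{-18})\,wn_1/N .
\end{equation}

It remains to bound $n_1$, for which we bound how far each arc moves. Fix a visible arc $t$ and,
summing over the steps, put
\[
\kappa_1^2=\textstyle\sum\min\{\ln^2(s_t^+/s_t),1\},\qquad
\kappa_2^2=\textstyle\sum\bigl(\chi(\hat\rho_t)+\phi(\rho_t')+\xi_t/w_t\bigr),
\]
and $\kappa^2=\sqrt T\kappa_1^2+NL\kappa_2^2+1/Y$. We claim that
$\min\{|\ln(s_t/\sigma_t)|,1\}=O(\kappa)$ at the end of every step. We may assume that $\kappa$ is
less than a small constant, so that $\lambda_t\le1$ throughout.

Before each step, the wear is at least the sum of the $\xi_t$ up to and including that step. So by
(\ref{load}), the changes from $x_t$ to $\hat x_t$ alter $\ln x_t$ by a total of
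$O(\sum\xi_t/\sqrt{w_t\eta_t})=O(\kappa_2)$. Averaging multiplies the flow by
$1+(\rho_t'/\hat\rho_t-1)/T$, and
\[
|\rho_t'/\hat\rho_t-1|\le2|1-1/\hat\rho_t|+|\rho_t'-1| .
\]
By the Cauchy--Schwarz inequality over at most $NTL$ steps, these factors alter $\ln x_t$ by a
total of $O(\sqrt{NL}\,\kappa_2)$. So $\ln(\hat x_t/f_t^0)=O(\kappa)$ in every step.

Among any $\sqrt T$ consecutive steps there is one with
$T\chi(\hat\rho_t)\le\sqrt T\kappa_2^2\le\kappa^2$. In that step
$s_t^+/\sigma_t=\hat\rho_tf_t^0/\hat x_t=1+O(\kappa)$. In the $\sqrt T$ steps after such a step,
or after $t$ becomes visible, $\ln s_t$ changes by at most
$T^{1/4}\kappa_1+O(\sqrt T/Y)=O(\kappa)$. This proves the claim.

By (\ref{small}) and $K\sqrt T\le N$, the sum of $w_t\kappa^2$ over the visible arcs is $O(NLU)$.
By Lemma~\ref{hidden}, the springs marked by the call itself therefore have weight $O(K^6NLU)$.
Those marked in subcalls have weight at most $K^7U$. Hence $w(n_1-n_0)=O(K^7NLU)$, and this part
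of the last term of (\ref{sum}) is absorbed by $\Omega(U)$. We conclude that
\[
U+\Psi=O(W/N).
\]
This gives (a), and the bounds just found give (b) and (c). Part (d) follows from $W'\le V$ and
the last bound of (\ref{small}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The dual linear program asks for $\pi_v\ge0$ that minimize $\sum_vC_v\pi_v$ subject to
$\pi_v+\pi_{v'}\ge c_e$ for every edge $e=\{v,v'\}$. Add a root vertex. Let $\pi_v$ be the potential
of $v$ relative to the root on one side of the bipartition, and its negative on the other. The
constraints then become $m$ arcs, with slacks $s_v=\pi_v$ and $s_e=\pi_v+\pi_{v'}-c_e$. Call a
positive flow {\sl $\tau$-feasible} if $x_v+\sum_{e\ni v}x_e=\tau C_v$ for every $v$.

Start with $\pi_v=\max_ec_e$ for all $v$, and $\tau=1/(2\max_ec_e\cdot\max_vC_v)$. Repeat the
following step until it has been performed with $\tau\ge m^2$.
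\begin{quote}
Make a call at level~0 with all arcs visible, $f_t^0=1/s_t$ and
$b=\sum_tf_t^0\partial_t-\tau\sum_vC_v\partial_v$. Then double $\tau$.
\end{quote}
There are $O(\log m)$ such calls. By Lemma~\ref{flow}, each returns a flow that is
$\tau$-feasible to within $Z^{-9}$.

The gain of such a call is the decrease in $\tau\sum_vC_v\pi_v-\sum_t\ln s_t$. For any
$\tau$-feasible $x$, this function differs by a constant from the nonnegative function
$\sum_t\phi(x_ts_t)$. So the gain never exceeds the initial value of that sum. For the first call,
take the feasible flow with $x_e=\tau/m$ on every edge. All products $x_ts_t$ lie in
$[m^{-O(1)},1]$, so $W=O(m\log m)$, and the call ends with $\Psi\le m$ by Lemma~\ref{main}(a).
For each later call, take twice the flow returned by the previous one. This gives $W=O(m)$, and
again $\Psi\le m$.

Now cut the execution at any permitted moment up to which $(*)$ has held. By Lemma~\ref{main}(d),
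the calls at level $j$ have total work at most $O(m\log^2m)\,\Lambda^{-j}K^{-j/2}$. The calls at
level $j+1$ therefore have at most
\[
O(m\log^2m)\,K^{15-j/2}
\]
visible arcs in all. So the time used is $mK^{O(1)}$, every gain is less than $m^2$, and calls at
level $(\log m)/2$ or more have no visible arcs.

As for the slacks, $W\ge0$ at level~0 shows that $\tau\sum_vC_v\pi_v$ grows by $O(m\log Z)$ at most
in each call, so the original slacks are at most $m^{O(1)}$. The bound $S\le U=O(W/N)$ shows that
the arcs of a spring have slack at most $Y$ times its length. By item~5 and Lemma~\ref{hidden}, at
the start of a step each slack is at least $1/Y$ times its value at the start of the call. The
lengths in a skeleton lie between $1/Y$ times the least current slack and $Y$ times the greatest.
Hence all slacks and lengths lie between $Y^{-O(\log m)}$ and $Y^{O(\log m)}$. These bounds leave
enough room for $(*)$ to hold up to the next permitted moment, so it holds throughout.

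The last call returns a flow with $\sum_tx_ts_t\le2\Psi+2m=O(m)$. By weak duality, the numbers
$x_e/\tau$ have total weight at least the optimum minus $o(1)$. Round them down to multiples of
$2^{-i}$, where $i=\lceil\log(m^2\max_ec_e)\rceil$. This loses $o(1)$ and removes the tiny
infeasibility.

We finish by rounding one bit at a time, as in~\cite{cohen95}. The edges whose values are odd
multiples of $2^{-i}$ can be divided into closed trails, which have even length, and open trails,
with exactly one ending at each vertex of odd degree. Such a vertex has spare capacity at least
$2^{-i}$. Along each trail, alternately add and subtract $2^{-i}$, choosing the signs so that the
weight does not fall. Decrease $i$ and repeat until $i=0$. The result is an integral solution whose
weight exceeds the optimum minus one, so it is optimal.

Finally, numbers of $\plog$ bits suffice. Round the lengths $\ell_t$ down to powers of two, and
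round the entries of each $P_v$ to multiples of $Z^{-10}$, preserving their sum and not enlarging
the support. This changes only constants in the estimates above. A tied vertex is displaced by a
dyadic combination of other displacements, and a displacement passes through $O(\log m)$ rounds of
interpolation, so the ties can be kept exactly. Each $\mu_t$ and $f_t$ is a weight times a quotient
of products of $O(\log m)$ slacks. Round the coefficients of $g$, the corrections $a_t$, the wear,
the flows (upward) and the motions of untied vertices in item~5 to multiples of $2^{-L^2}$. In each
step this lowers $\Xi$, and perturbs $R$, by less than $2^{-L}$, which the proofs of
Lemmas~\ref{flow} and~\ref{main} allow. The total time is $mK^{O(1)}=m\cdot2^{O(\sqrt{\log n})}$.
\end{proof}

By the standard reduction to the transportation problem~\cite{amo93}, the bound of
Theorem~\ref{t2} also holds for maximum flow and minimum cost flow with polynomially bounded
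integer data. Observe that Lemma~\ref{thin} is the only source of a factor larger than $\plog$.
A deterministic version of that lemma with $Q=\plog$ would make the whole algorithm run in
near-linear time. We do not know whether one exists.

\end{document}
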